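# Computation-Efficient Local Methods for Distributed Variational Inequalities: Nested Cohorts and the Price of Star-Cocoercivity

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxSkip-VIP solves a distributed variational inequality problem (VIP) with condition number $\kappa$ in $O(\sqrt\kappa\ln\frac1\epsilon)$ communication rounds. Its $n$ clients spend $O(n\kappa\ln\frac1\epsilon)$ operator evaluations in total. We show that almost all of the factor $n$ can be removed when the local operators are cocoercive. For every fixed $\delta>0$, our method keeps the order of rounds and uses $O((n+n^\delta\kappa)\ln\frac1\epsilon)$ evaluations. With stochastic estimators, the saving applies to both terms of the sample complexity, and the number of rounds does not depend on the noise. We also prove that a hypothesis beyond star-cocoercivity is necessary. Under the original assumptions of ProxSkip-VIP, a linear-span method with $T$ rounds needs $\Omega(n\kappa^2/T^2)$ evaluations whenever $n,T\le c\kappa$.

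## 1 Introduction

Local training saves communication in federated learning (FL) by letting clients compute between rounds. For games and minimax problems, where momentum does not generally accelerate convergence, it is natural to ask how much computation this saving requires. We study the question for the distributed VIP

$$\text{find }x^*\in\mathbb R^d\text{ such that }0\in F(x^*)+\partial R(x^*),\qquad F=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Client $i$ can sample the operator $f_i:\mathbb R^d\to\mathbb R^d$. The server can compute the proximal map of the proper closed convex function $R$.

Zhang, Choudhury, Stich and Loizou [1] extended ProxSkip [2] to VIPs. Let $\mu$, $\ell$ and $L_g$ be the moduli of quasi-strong monotonicity, star-cocoercivity and expected cocoercivity. Let $\sigma_*^2$ be the variance at the solution, and put

$$\kappa=\frac\ell\mu,\qquad \mathcal K=\frac{L_g}\mu+\frac{\sigma_*^2}{\mu^2\epsilon}.$$

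In FL, the main theorem of [1] gives $O(\sqrt{\mathcal K}\ln\frac1\epsilon)$ rounds and $O(\mathcal K\ln\frac1\epsilon)$ samples on every client. Thus each client works as hard as a single machine solving a problem with the same constants. With exact evaluations, variance reduction across clients [3] removes this duplication, but it gives up the accelerated number of rounds. We obtain both benefits with one method.

### 1.1 Main Contributions

- **Accelerated Communication with Nearly Optimal Total Work.** Our method, Nested-VIP, uses $O(\sqrt\kappa\ln\frac1\epsilon)$ rounds. For $n\le\kappa$, it needs a factor $n^{1-\delta}$ fewer evaluations than ProxSkip-VIP (Corollary 2).
- **Stochastic Estimators.** Up to logarithms, the same factor is saved on all of $\mathcal K$, including the term $L_g/\mu$ (Theorem 1 and Corollary 1). Data may be arbitrarily heterogeneous, and only the average $F$ must be quasi-strongly monotone.
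- **Necessity of a Stronger Assumption.** We require expected cocoercivity between all pairs of points, whereas [1] requires it only relative to $x^*$. Under the assumptions of [1], we prove that $\Omega(n\kappa)$ evaluations are unavoidable for linear-span methods with $O(\sqrt\kappa)$ rounds (Theorem 2).

**Table 1.** Orders of complexity for $n\le\kappa$, omitting $\ln\frac1\epsilon$. Work counts evaluations or samples over all clients.

| Algorithm | Setting | Rounds | Work |
|---|---|---|---|
| L-SVRGDA [3] | exact, star-cocoercive | $\kappa$ | $\kappa$ |
| ProxSkip-GDA-FL [1] | exact, star-cocoercive | $\sqrt\kappa$ | $n\kappa$ |
| **Lower bound (Theorem 2)** | exact, star-cocoercive | $T$ | $n\kappa^2/T^2$ |
| **Nested-VIP** | exact, cocoercive | $\sqrt\kappa$ | $n^\delta\kappa$ |
| ProxSkip-SGDA-FL [1] | stochastic, condition at $x^*$ | $\sqrt{\mathcal K}$ | $n\mathcal K$ |
| **Nested-VIP** | stochastic, Assumption 2 | $\sqrt\kappa$ | $n^\delta\mathcal K\ln^2(2\kappa)$ |

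## 2 Technical Preliminaries

### 2.1 Main Assumptions

**Assumption 1.** Problem (1) has a solution $x^*$, and there are $\mu,\ell>0$ such that, for all $x$ and $i$,

$$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad \|f_i(x)-f_i(x^*)\|^2\le\ell\langle f_i(x)-f_i(x^*),x-x^*\rangle .$$

**Assumption 2 (Estimator).** A call to client $i$'s oracle returns an unbiased estimate $g_i(x)=g_i(x;\xi)$ of $f_i(x)$, with a fresh independent sample $\xi$. For all $x,y$,

$$\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L_g\langle f_i(x)-f_i(y),x-y\rangle .$$

We write $\sigma_i(x)^2=\mathbb E\|g_i(x)-f_i(x)\|^2$ and assume $\sigma_*^2=\frac1n\sum_i\sigma_i(x^*)^2<\infty$.

The case $y=x^*$ is the expected cocoercivity condition of [4], which is used in [1]. Assumption 2 holds whenever all sampled operators are $L_g$-cocoercive. Examples are smooth convex losses and smooth strongly-convex-strongly-concave games, with constants uniform over the samples.

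By Jensen's inequality, each $f_i$ is $L_g$-cocoercive, hence monotone and continuous. We therefore take $\ell\le L_g$. Assumption 1 gives $\kappa\ge1$. Throughout,

$$\nu=\min\{n,\kappa\}.$$

### 2.2 Anchored Reformulation

Let $S$ be a list of clients. Repeated entries are allowed and carry separate variables. For families $h=(h_i)_{i\in S}$, the mean is $\bar h$, and norms and inner products are averaged over $S$.

An *anchored problem* is a tuple $\mathcal P=(S,a,\lambda,c,b)$, with $a,\lambda>0$, $c\in\mathbb R^d$ and $b=(b_i)_{i\in S}$. Define $U_i$, $Y_i$ and $\Sigma\ge0$ by

$$U_i(x)+\lambda f_i(U_i(x))=x+b_i,\qquad Y_i(x)=f_i(U_i(x)),\qquad \Sigma(x)^2=\frac1{|S|}\sum_{i\in S}\sigma_i(U_i(x))^2 .$$

The task is to solve

$$0\in\partial R(x)+ax-c+\bar Y(x). \tag{2}$$

Each $Y_i$ is a shifted Yosida regularization of $f_i$. The operator in (2) is thus maximal and strongly monotone, and it has a unique zero $x_{\mathcal P}$. We set

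$$z_{\mathcal P}=(x_{\mathcal P},Y(x_{\mathcal P})),\quad \Sigma_{\mathcal P}=\Sigma(x_{\mathcal P}),\quad \|(x,h)\|_{\mathcal P}^2=a\|x\|^2+\lambda\|h\|^2,\quad q=q(\mathcal P)=\frac{64}{\sqrt{a\lambda}} .$$

Here $q^2$ acts as a condition number, and $h$ holds the control variates.

## 3 General Framework: Nested-VIP

The method alternates two reductions. Solve replaces a problem by $O(w)$ problems whose $q$ is $w$ times smaller. Lift replaces the list of clients by random cohorts of size $O(q^2)$. Large cohorts then make few, short local runs, and only small cohorts make frequent, long ones. The server stores all variables.

**Algorithm 1: Nested-VIP.** The inputs are $z_0=(x_0,h_0)$, a depth $k\ge1$, stepsizes $\gamma_\tau$ and a number of epochs $H$.

1. Set $a=\mu/32$, $\lambda=1/(32\ell)$ and $Q_j=\nu^{j/(2k)}$ for $0\le j\le k$.
2. For $\tau=0,\dots,H-1$:
   - Let $\mathcal P=([n],a,\lambda,ax_\tau,\lambda h_\tau)$.
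   - Obtain $z_{\tau+1}=(x_{\tau+1},h_{\tau+1})$ by applying $\mathrm{Solve}_k(\mathcal P,\cdot,\gamma_\tau)$ three times in succession to $z_\tau$.

**Algorithm 2: $\mathrm{Solve}_j(\mathcal P,z,\gamma)$.**

1. Set $w=\max\{2,\lceil q/Q_j\rceil\}$ and $M=\lceil\log_2(2w)\rceil$. Let $\pi_m=2^{-m}$ for $1\le m<M$, and $\pi_M=2^{1-M}$.
2. Repeat $60w$ times, where $z=(x,h)$ is the current point:
   - Let $\mathcal P'=(S,\,wa,\,w\lambda,\,c+(w-1)ax,\,b+(w-1)\lambda h)$.
   - Draw $G\sim\pi$ independently, and set $z^{(0)}=z$.
   - For $m=1,\dots,G$, compute $z^{(m)}=\mathrm{Lift}_j\big(\mathcal P',z^{(m-1)},2^{1-m}\gamma/(16M)\big)$.
   - Update $z\leftarrow z+(z^{(G)}-z^{(G-1)})/(20\pi_G)$.
3. Return $z$.

**Algorithm 3: $\mathrm{Lift}_j(\mathcal P,(y_0,h),\gamma)$.**

1. Set $J=\max\{0,\lceil\log_2q\rceil\}$, $a_t=4^ta$ and $c_0=c$.
2. For $t=0,\dots,J-1$:
   - Form a cohort $S_t$ from $\lceil4q^2\rceil$ independent uniform entries of $S$.
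   - Let $\mathcal P_t=(S_t,\,a_t,\,\lambda,\,c_t-\bar h+\bar h_{S_t},\,b_{S_t})$.
   - Apply $\mathrm{Solve}_{j-1}(\mathcal P_t,\cdot,\gamma/(64J)^2)$ to $(y_t,h_{S_t})$, $t+6$ times in succession. Let $y_{t+1}$ be the first component of the result.
   - Set $c_{t+1}=c_t+3a_ty_{t+1}$.
3. Compute $y_{J+1}=\mathrm{prox}_{R/a_J}\big((c_J-\bar h)/a_J\big)$.
4. In one communication round, obtain $h_i^+=\mathrm{Local}_i(\lambda,\,y_{J+1}+b_i,\,h_i,\,\gamma/64^2)$ for all $i\in S$.
5. Return $(y_{J+1},h^+)$.

**Algorithm 4: $\mathrm{Local}_i(\lambda,p,h,\gamma)$.** Start from $u=p-\lambda h$. Make $6\lceil\lambda/\gamma\rceil$ steps

$$u\leftarrow\frac{\lambda(u-\gamma g_i(u))+\gamma p}{\lambda+\gamma},$$

and return $(p-u)/\lambda$.

The routine $\mathrm{Lift}_j$ only receives problems with $q\le Q_j$. Since $Q_0=1$, we have $J=0$ at level $0$, and the recursion stops. Every list has at most $5n$ entries, so a round transmits $O(n)$ vectors.

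### 3.1 Convergence of Nested-VIP

We measure progress by

$$V_\tau=\|x_\tau-x^*\|^2+\frac1{\mu\ell n}\sum_{i=1}^n\|h_{\tau,i}-f_i(x^*)\|^2 .$$

Up to a constant factor, this is the Lyapunov function of ProxSkip-GDA-FL, averaged over clients.

**Theorem 1 (Convergence of Nested-VIP).** *Let Assumptions 1 and 2 hold, and let $\gamma_\tau\le1/(4L_g)$. Then*

$$\mathbb E[V_{\tau+1}]\le\frac14\,\mathbb E[V_\tau]+\frac{43\gamma_\tau\sigma_*^2}{\mu}.$$

*For a universal constant $C$, epoch $\tau$ uses at most $C^k\sqrt\kappa$ rounds in expectation, with one proximal call per round. Its expected number of samples, summed over all clients, is at most*

$$C\Big(\frac n\kappa+\Gamma\log_2^2\frac{2\kappa}\nu\Big)\frac1{\gamma_\tau\mu},\qquad \Gamma=\big(C\log_2(2\nu)\big)^{4k+6}\nu^{1/k}.$$

For a constant-factor contraction with the same order of noise floor, [1] uses $O(1/\sqrt{\gamma\mu})$ rounds and $O(n/(\gamma\mu))$ samples.

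**Corollary 1.** *Fix $\delta>0$ and $0<\epsilon\le V_0$. In Theorem 1, take $k=\lceil2/\delta\rceil$, $H=\lceil\log_4(2V_0/\epsilon)\rceil$ and*

$$\gamma_\tau=\min\Big\{\frac1{4L_g},\ \frac{2^{H-1-\tau}\mu\epsilon}{172\sigma_*^2}\Big\}.$$

*Then $\mathbb E[V_H]\le\epsilon$. The expected numbers of rounds and of samples are, respectively,*

$$O_\delta\Big(\sqrt\kappa\ln\frac{2V_0}\epsilon\Big)\quad\text{and}\quad O_\delta\bigg(\Big(\frac n\kappa+\nu^\delta\ln^2\frac{2\kappa}\nu\Big)\Big(\frac{L_g}\mu\ln\frac{2V_0}\epsilon+\frac{\sigma_*^2}{\mu^2\epsilon}\Big)\bigg).$$

Any known upper bound may be used in place of $V_0$.

### 3.2 Special Case: Exact Evaluations

Without noise, the squared logarithm disappears. The clients can also exploit a Lipschitz constant $L$ smaller than $\ell$.

**Corollary 2.** *Let Assumption 1 hold and let $0<\epsilon\le V_0$. Suppose each $f_i$ is evaluated exactly, is $\ell$-cocoercive and is $L$-Lipschitz, where $L\le\ell$ (one may always take $L=\ell$). With the local solver of Appendix C.3, Nested-VIP reaches $\mathbb E[V_H]\le\epsilon$ in $O_\delta(\sqrt\kappa\ln\frac{2V_0}\epsilon)$ expected rounds. Its expected total number of evaluations is*

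$$O_\delta\Big(\big(n+\nu^\delta(\sqrt{\nu\kappa}+L/\mu)\big)\ln\frac{2V_0}\epsilon\Big)\ \le\ O_\delta\Big((n+\nu^\delta\kappa)\ln\frac{2V_0}\epsilon\Big).$$

## 4 Limits of Local Training in Federated Learning

Take $R=0$ and exact evaluations. A *linear-span method* starts from zero and proceeds in rounds. A client may query its operator at any point in the span of:

- all answers obtained by any client in earlier rounds;
- its own earlier answers in the current round.

The output lies in the span of all answers. Coefficients and client schedules are arbitrary and may be random. With zero initialization, ProxSkip-GDA-FL and Nested-VIP belong to this class.

**Theorem 2 (Lower bound under star-cocoercivity).** *There is a universal $c>0$ with the following property. Let $n\ge2$ be even, let $T\ge1$, and suppose $n,T\le c\kappa$. Then some instance of (1) satisfies all of the following.*

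1. *Every $f_i$ is $\mu$-quasi-strongly monotone and $\ell$-star-cocoercive around $x^*$, with $\ell/\mu=\kappa$.*
2. *Zero initialization gives $V_0\le2$.*
3. *Every run of a linear-span method with at most $T$ rounds and at most $c\,n\kappa^2/T^2$ evaluations outputs a point $\hat x$ with $\|\hat x-x^*\|^2\ge1/2$.*

The $n\kappa$ work of ProxSkip-GDA-FL is therefore optimal for its number of rounds under its own assumptions. By Corollary 2, it ceases to be optimal under cocoercivity.

**Comparison with Literature.** In the cocoercive class, $\Omega(\sqrt\kappa\ln\frac1\epsilon)$ rounds are needed even for quadratic minimization [5].

For evaluations, consider the standard example $f_i(x)=x+\frac{\kappa-1}2(x-\mathsf Sx)-e_1$, where $\mathsf S$ is the forward shift and $\kappa\ge3$. It is $1$-strongly monotone and $\kappa$-cocoercive, and the coordinates of its solution decay with ratio $\frac{\kappa-1}{\kappa+1}$. Each evaluation reveals at most one coordinate, so linear-span methods need $\Omega(\kappa\ln\frac1\epsilon)$ evaluations in high dimension. For $2\le n\le\kappa$, Corollary 2 is thus optimal in rounds and within a factor $n^\delta$ of optimal in work.

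Batched variance reduction for Lipschitz VIPs [6] uses $O(L/\mu)$ rounds and $O(n+\sqrt n\,L/\mu)$ evaluations per constant-factor contraction. On the cocoercive class, this can mean $\kappa$ rounds. If every $f_i$ is $\mu$-strongly monotone, one can take $\ell\le L^2/\mu$. Corollary 2 then matches or improves that round bound, and also that work bound up to $\nu^\delta$.

**Limitations.** The saving concerns total work, not parallel running time. The constants grow exponentially in $k$, and we make no claim of practical speed. Theorem 1 does not cover the estimators with memory allowed in [1]. The operators in Theorem 2 are discontinuous, as [1] permits. That theorem shows that some additional hypothesis is needed, but not that Assumption 2 is the weakest one.

## References

[1] S. Zhang, S. Choudhury, S. U. Stich, N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates. ICLR 2024. arXiv:2306.05100.

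[2] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML 2022.

[3] A. Beznosikov, E. Gorbunov, H. Berard, N. Loizou. Stochastic gradient descent-ascent: unified theory and new efficient methods. AISTATS 2023.

[4] N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games. NeurIPS 2021.

[5] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[6] D. Kovalev et al. Optimal algorithms for decentralized stochastic variational inequalities. NeurIPS 2022.

[7] M. Grudzień, G. Malinovsky, P. Richtárik. Can 5th generation local training methods support client sampling? Yes! AISTATS 2023.

[8] A. Defazio. A simple practical accelerated method for finite sums. NeurIPS 2016.

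[9] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC 2017.

[10] A. Sadiev, L. Condat, P. Richtárik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255.

[11] K. Yi et al. Cohort squeeze: beyond a single communication round per cohort in cross-device federated learning. arXiv:2406.01115.

[12] L. Guo, S. A. Alghunaim, K. Yuan, L. Condat, J. Cao. Achieving linear speedup with ProxSkip in distributed stochastic optimization. arXiv:2310.07983.

[13] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.

[14] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Mathematics of Operations Research, 1976.

[15] C. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

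[16] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.

[17] A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems. ICML 2024.

[18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.

[19] D. J. Foster et al. The complexity of making the gradient small in stochastic convex optimization. COLT 2019.

[20] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[21] Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.

[22] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[23] D. A. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC 2004.

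[24] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[25] S. Lee, D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. NeurIPS 2021.

# Supplementary Material

Appendix A discusses earlier work and the origins of our tools. Appendix B analyzes the three subroutines. Appendix C proves the main results.

## A Further Related Work

**Client sampling.** The closest trade-off between rounds and work is that of 5GCS [7], a minimization method built on Point-SAGA [8]. With cohorts of size $s$, it uses $\tilde O(n/s+\sqrt{n\kappa/s})$ rounds and $\tilde O(n+s\kappa)$ gradients, so it is accelerated only at full cost. For minimization, minibatch Katyusha [9] avoids this conflict through momentum. The shift example in Section 4 rules out its rate for cocoercive operators. Stochastic proximal methods for inclusions under similarity appear in [10]. Keeping a cohort for several rounds was proposed in [11].

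**Stochastic local methods.** For minimization, Guo et al. [12] divide the leading noise term of ProxSkip by $n$. Novoselov et al. [13] study federated VIPs in the intermittent-communication model. Both give all clients the same local budget. Our saving on the term $L_g/\mu$ relies on unequal budgets.

**Techniques.** Solve is a relaxed proximal method of multipliers [14]. Its bias reduction is randomized telescoping [15], applied earlier to proximal points and resolvents in [16, 17]. Lift uses recursive regularization [18–21] and an SVRG-type correction [22]. The alternation between improving the conditioning and subsampling is modeled on recursive preconditioning [23]. The lower bound belongs to the tradition of chain constructions [5, 24]. Our contributions are the way these tools are combined to bound total work without losing rounds, and the instance of Theorem 2.

## B Useful Lemmas

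The triangle inequality in $L^2$, Young's inequality and Assumption 2 give

$$(\sigma_i(u)-\sigma_i(v))^2\le L_g\langle f_i(u)-f_i(v),u-v\rangle, \tag{3}$$

$$\mathbb E\|g_i(u)-f_i(v)\|^2\le2L_g\langle f_i(u)-f_i(v),u-v\rangle+2\sigma_i(v)^2. \tag{4}$$

We also use the elementary implication

$$\langle u,v\rangle\ge0\ \Longrightarrow\ \|u\|,\|v\|\le\|u+v\|\ \text{ and }\ \langle u,v\rangle\le\tfrac14\|u+v\|^2. \tag{5}$$

Throughout this appendix, $\gamma\le1/L_g$.

**Lemma 1.** *For every anchored problem and all $x,y$,*

$$\lambda\|Y(x)-Y(y)\|^2+\gamma(\Sigma(x)-\Sigma(y))^2\le\langle\bar Y(x)-\bar Y(y),x-y\rangle\le\|x-y\|^2/\lambda .$$

*Proof.* We have $x-y=U_i(x)-U_i(y)+\lambda(Y_i(x)-Y_i(y))$. Take the inner product with $Y_i(x)-Y_i(y)$ and average over $i$. Then (3) and the reverse triangle inequality give the first bound. It implies $\|Y(x)-Y(y)\|\le\|x-y\|/\lambda$, which gives the second. ∎

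**Lemma 2.** *The output $h_i^+$ of $\mathrm{Local}_i(\lambda,x+b_i,h_i,\gamma)$ satisfies*

$$\lambda\,\mathbb E\|h_i^+-Y_i(x)\|^2\le64^{-2}\lambda\|h_i-Y_i(x)\|^2+\gamma\sigma_i(U_i(x))^2 .$$

*Proof.* Put $u^\circ=U_i(x)$. One step gives

$$u^+-u^\circ=(1+\gamma/\lambda)^{-1}\big(u-u^\circ-\gamma(g_i(u)-f_i(u^\circ))\big).$$

By (4) and $\gamma L_g\le1$,

$$\mathbb E\|u^+-u^\circ\|^2\le(1+\gamma/\lambda)^{-2}\big(\|u-u^\circ\|^2+2\gamma^2\sigma_i(u^\circ)^2\big).$$

When this is unrolled, the noise terms sum to at most $\gamma\lambda\sigma_i(u^\circ)^2$. The initial squared error is multiplied by at most $2^{-12}$, because $(1+\gamma/\lambda)^{\lceil\lambda/\gamma\rceil}\ge2$. Finally, $u-u^\circ$ equals $\lambda(Y_i(x)-h_i)$ at the start and $\lambda(Y_i(x)-h_i^+)$ at the end. ∎

Call a routine *contracting on $\mathcal P$* if, for every input $z$ and every $\gamma\le1/L_g$, its output $z^+$ satisfies

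$$\mathbb E\|z^+-z_{\mathcal P}\|_{\mathcal P}^2\le\tfrac14\big(\|z-z_{\mathcal P}\|_{\mathcal P}^2+\gamma\Sigma_{\mathcal P}^2\big).$$

After $m$ successive applications with the same $\gamma$, the mean squared error is at most

$$4^{-m}\|z-z_{\mathcal P}\|_{\mathcal P}^2+\tfrac13\gamma\Sigma_{\mathcal P}^2. \tag{6}$$

**Lemma 3.** *If $q(\mathcal P)\le1$, or if $\mathrm{Solve}_{j-1}$ is contracting on all anchored problems, then $\mathrm{Lift}_j$ is contracting on $\mathcal P$.*

*Proof.* Let $\theta=1/64$. Let $p_t$ be the zero of

$$A_t(x)=\partial R(x)+a_tx-c_t+\bar Y(x),$$

so that $p_0=x_{\mathcal P}$. Define

$$\Psi(x)=\big(\sqrt\lambda\,(Y(x)-h),\ \sqrt\gamma\,\Sigma(x)\big),$$

$$W_t^2=\mathbb E\big[a_t\|y_t-p_t\|^2+\|\Psi(p_t)\|^2\big],\qquad E_t^2=a_t\,\mathbb E\|y_{t+1}-p_t\|^2 .$$

We must bound the root mean square (RMS) error of the output by $W_0/2$.

*Step 1: movement of the zeros.* Let $t<J$. We have $0\in A_t(p_t)$ and $3a_t(y_{t+1}-p_{t+1})\in A_t(p_{t+1})$. Monotonicity of $\partial R$ and Lemma 1 give

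$$3a_t\langle y_{t+1}-p_{t+1},p_{t+1}-p_t\rangle\ge\|\Psi(p_{t+1})-\Psi(p_t)\|^2 .$$

By (5),

$$\max\big\{\|y_{t+1}-p_{t+1}\|,\ \|p_{t+1}-p_t\|,\ a_t^{-1/2}\|\Psi(p_{t+1})-\Psi(p_t)\|\big\}\le\|y_{t+1}-p_t\|. \tag{7}$$

Hence, for $1\le t\le J$,

$$W_t\le2E_{t-1}+W_0+\sum_{u<t}E_u\le W_0+3\sum_{u<t}E_u. \tag{8}$$

*Step 2: error of a cohort.* Let $t<J$. The operator (2) of $\mathcal P_t$, evaluated at $p_t$, contains

$$\zeta=\big(\bar Y_{S_t}(p_t)-\bar h_{S_t}\big)-\big(\bar Y(p_t)-\bar h\big).$$

The cohort is independent of $(y_t,p_t)$, and $|S_t|a\lambda\ge4/\theta^2$. Therefore

$$Z^2:=\frac{\mathbb E\|\zeta\|^2}{a_t}\le\frac{W_t^2}{|S_t|a_t\lambda}\le\big(\theta2^{-t-1}W_t\big)^2 .$$

Let $\tilde z=(p_t,Y_{S_t}(p_t))$, and let $\tilde\Sigma$ be the value at $p_t$ of the cohort's function $\Sigma$. Lemma 1 for $\mathcal P_t$ gives

$$\|\tilde z-z_{\mathcal P_t}\|_{\mathcal P_t}^2+\gamma(\tilde\Sigma-\Sigma_{\mathcal P_t})^2\le\langle\zeta,p_t-x_{\mathcal P_t}\rangle .$$

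In particular $\|p_t-x_{\mathcal P_t}\|\le\|\zeta\|/a_t$, so the left side is at most $\|\zeta\|^2/a_t$. Independence also gives

$$\mathbb E\big[\|(y_t,h_{S_t})-\tilde z\|_{\mathcal P_t}^2+\gamma\tilde\Sigma^2\big]=W_t^2 .$$

By the triangle inequality,

$$\mathbb E\big[\|(y_t,h_{S_t})-z_{\mathcal P_t}\|_{\mathcal P_t}^2+\gamma\Sigma_{\mathcal P_t}^2\big]\le(W_t+Z)^2 .$$

Now condition on the past and on $S_t$, and apply (6) with $m=t+6$ and stepsize $\theta^2\gamma/J^2$. This yields

$$E_t\le\theta(2^{-t}+1/J)(W_t+Z)+Z\le\theta(2^{1-t}+1/J)W_t. \tag{9}$$

*Step 3: the proximal step.* We have $p_J=\mathrm{prox}_{R/a_J}((c_J-\bar Y(p_J))/a_J)$ and $a_J\lambda\ge\theta^{-2}$. Since the proximal map is nonexpansive,

$$E_J\le W_J/\sqrt{a_J\lambda}\le\theta W_J. \tag{10}$$

The coefficients in (9) and (10) sum to at most $6\theta$. As $36\theta<1$, induction with (8) gives $W_t\le2W_0$ for all $t\le J$, and $\sum_{t\le J}E_t\le12\theta W_0$.

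*Step 4: the output.* Lemma 1 and $a_J\lambda\ge1$ give $\|\Psi(y_{J+1})-\Psi(p_J)\|\le\sqrt{a_J}\,\|y_{J+1}-p_J\|$. Together with (7), this shows that both

$$\sqrt a\,(y_{J+1}-p_0)\qquad\text{and}\qquad\Psi(y_{J+1})-\Psi(p_0)$$

have RMS norm at most $12\theta W_0$. In particular, $\Psi(y_{J+1})$ has RMS norm at most $2W_0$. By Lemma 2 with stepsize $\theta^2\gamma$, the RMS norm of $\sqrt\lambda(h^+-Y(y_{J+1}))$ is at most $2\theta W_0$. The total RMS error is at most $26\theta W_0<W_0/2$. ∎

**Lemma 4.** *If $\mathrm{Lift}_j$ is contracting on all problems with $q\le Q_j$, then $\mathrm{Solve}_j$ is contracting on all anchored problems.*

*Proof.* Consider one iteration from $z=(x,h)$. Norms and inner products of pairs are those of $\mathcal P$. Write

$$z^\circ=(x^\circ,h^\circ)=z_{\mathcal P},\quad z'=(x',h')=z_{\mathcal P'},\quad \Delta=\|z-z^\circ\|,\quad D=\|z-z'\|.$$

*Step 1: the exact step.* The local points $U_i$ at the two solutions are

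$$u_i^\circ=x^\circ+b_i-\lambda h_i^\circ,\qquad u_i'=x'+b_i+(w-1)\lambda h_i-w\lambda h_i' .$$

Put $P=\langle h'-h^\circ,u'-u^\circ\rangle$, which is nonnegative by monotonicity. Expanding,

$$P=\langle\bar h'-\bar h^\circ,x'-x^\circ\rangle+(w-1)\lambda\langle h-h',h'-h^\circ\rangle-\lambda\|h'-h^\circ\|^2 .$$

By monotonicity of $\partial R$, the first term is at most $(w-1)a\langle x-x',x'-x^\circ\rangle-a\|x'-x^\circ\|^2$. Thus

$$(w-1)\langle z-z',z'-z^\circ\rangle\ge\|z'-z^\circ\|^2+P .$$

Using $w\ge2$ and $D^2+\|z'-z^\circ\|^2\ge\Delta^2/2$, we obtain

$$2\langle z-z',z-z^\circ\rangle\ge D^2+\frac{\Delta^2+2P}{w}. \tag{11}$$

Moreover, (3) gives $\Sigma_{\mathcal P'}\le\Sigma_{\mathcal P}+\sqrt{L_gP}$. Setting $\chi=\gamma\Sigma_{\mathcal P'}^2/(16Mw)$, we get

$$M\chi\le\frac{\gamma\Sigma_{\mathcal P}^2+P}{8w}. \tag{12}$$

*Step 2: bias and second moment.* For the analysis, generate all of $z^{(1)},\dots,z^{(M)}$ independently of $G$. We have $q(\mathcal P')=q/w\le Q_j$ and $\|\cdot\|_{\mathcal P'}^2=w\|\cdot\|^2$. Induction on $m$ gives

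$$\mathbb E\|z^{(m)}-z'\|^2\le4^{-m}D^2+2^{-m}\chi .$$

Let $v=(z^{(G)}-z^{(G-1)})/\pi_G$. Telescoping gives $\mathbb Ev=z'-z+e$, where $e=\mathbb Ez^{(M)}-z'$. Since $2^M\ge2w\ge4$ and $\pi_m\ge2^{-m}$,

$$2w\|e\|^2\le\tfrac14D^2+\chi,\qquad \mathbb E\|v\|^2\le\sum_{m=1}^M2^{m+1}\big(5\cdot4^{-m}D^2+3\cdot2^{-m}\chi\big)\le10D^2+6M\chi .$$

*Step 3: the update.* Expand the square, and use (11) and $2\langle e,z-z^\circ\rangle\le\Delta^2/(2w)+2w\|e\|^2$:

$$\mathbb E\Big\|z+\frac v{20}-z^\circ\Big\|^2\le\Delta^2+\frac1{20}\Big(-\frac{D^2}4-\frac{\Delta^2}{2w}-\frac{2P}w+\Big(1+\frac{3M}{10}\Big)\chi\Big).$$

Since $M\ge2$, we have $1+3M/10\le M$. By (12), the right side is at most

$$\Big(1-\frac1{40w}\Big)\Delta^2+\frac1{40w}\cdot\frac{\gamma\Sigma_{\mathcal P}^2}4 .$$

Iterating $60w$ times proves the lemma, because $\exp(-3/2)<1/4$. ∎

By induction on $j$, Lemmas 3 and 4 show that every $\mathrm{Solve}_j$ is contracting.

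## C Proofs of Main Results

### C.1 Proof of Theorem 1

**Convergence.** Condition on $z_\tau$, and use the norm of the epoch's problem $\mathcal P$ for pairs. Put $h_i^*=f_i(x^*)$ and $z^*=(x^*,h^*)$. Then

$$\Delta^2:=\|z_\tau-z^*\|^2=\mu V_\tau/32 .$$

Write $z_{\mathcal P}=(x',h')$, $s=x'-x^*$ and $e_i=\lambda(h_{\tau,i}-h_i')$, so that $h_i'=f_i(x'+e_i)$. Let $P=\langle h'-h^*,s+e\rangle$. Star-cocoercivity and monotonicity of $\partial R$ give

$$\|h'-h^*\|^2/\ell\le P\le\langle z_\tau-z_{\mathcal P},z_{\mathcal P}-z^*\rangle .$$

By (5), $P\le\Delta^2/4$ and $\|z_\tau-z_{\mathcal P}\|\le\Delta$. Consequently

$$\lambda\|h'-h^*\|^2\le\Delta^2/128,\qquad \ell\|e\|^2\le\Delta^2/32 .$$

To bound $s$, set $\beta_i=f_i(x^*+s/2)-h_i^*$ and $B=\langle\bar\beta,s/2\rangle$. Assumption 1 gives $B\ge\mu\|s\|^2/4$ and $\|\beta\|^2\le\ell B$. Monotonicity between $x'+e_i$ and $x^*+s/2$ gives $\langle h'-h^*-\beta,s/2+e\rangle\ge0$. Therefore

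$$B\le\tfrac12P+\tfrac12\langle h'-h^*,e\rangle-\langle\beta,e\rangle\le\tfrac34\big(P+\ell\|e\|^2\big)+\tfrac12B .$$

It follows that $a\|s\|^2\le B/8\le27\Delta^2/512$. Adding the bound on $h'$ gives $\|z_{\mathcal P}-z^*\|^2\le\Delta^2/16$.

By (3), $\Sigma_{\mathcal P}^2\le2\sigma_*^2+2L_gP$. Now (6), with $m=3$ and $\gamma_\tau\le1/(4L_g)$, gives

$$\mathbb E\|z_{\tau+1}-z_{\mathcal P}\|^2\le\frac{\Delta^2}{64}+\frac{\Delta^2}{24}+\frac23\gamma_\tau\sigma_*^2\le\frac{\Delta^2}{16}+\frac23\gamma_\tau\sigma_*^2 .$$

Hence $\mathbb E\|z_{\tau+1}-z^*\|^2\le\Delta^2/4+\frac43\gamma_\tau\sigma_*^2$. Multiplying by $32/\mu$ proves the recursion.

**Rounds.** Let $\Lambda=\log_2(2\nu)$ and $\Lambda_*=\log_2(2\kappa/\nu)$. Give each call of Solve or Lift three weights: its values of $q$, $1/a$ and $1/(a\gamma)$.

In Solve, $\Pr(G\ge m)=2^{1-m}$. One iteration thus makes at most two calls in expectation, and the expected sum of their inverse stepsizes is $16M^2/\gamma$. In Lift, we use $\sum_{t\ge0}(t+6)2^{-t}=14$ and $\sum_{t\ge0}(t+6)4^{-t}<9$. The expected total weight of a call's children is therefore at most its own weight times the following factor.

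| Parent | $q$ | $1/a$ | $1/(a\gamma)$ |
|---|---|---|---|
| Solve | $120$ | $120$ | $960M^2$ |
| Lift | $14$ | $9$ | $9(64J)^2$ |

The three top calls have $q=2048\sqrt\kappa$, $w=O(\sqrt{\kappa/\nu})$ and $M=O(\Lambda_*)$. Every other Solve call has $w\le2\nu^{1/(2k)}$ and $M=O(\Lambda)$. Every Lift call has $J\le\Lambda$. For a universal $C_1$, the expected weights summed over all Lift calls of the epoch are thus at most

$$C_1^k\sqrt\kappa,\qquad C_1^k/\mu,\qquad (C_1\Lambda^4)^k\Lambda_*^2/(\mu\gamma_\tau). \tag{13}$$

Solve is only called with $q>1$. By the choice of $w$, Lift is then only called with $q>1/2$. Apart from its children, each Lift call uses one round and one proximal call. The first bound in (13) now gives the round count.

**Samples.** Consider a Solve call on a list $S$, and the Local runs made directly by its children. In expectation, their number, the sum of their parameters $\lambda$, and the sum of their ratios $\lambda/\gamma$ are

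$$O(|S|w),\qquad O(|S|w^2\lambda),\qquad O(|S|w^2M^2\lambda/\gamma),$$

where these bounds are written in the parameters of the Solve call. For the top calls they equal

$$O(n+\sqrt{\nu\kappa}),\qquad O\Big(\frac n{\nu\mu}\Big),\qquad O\Big(\frac{n\Lambda_*^2}{\nu\mu\gamma_\tau}\Big).$$

Charge every other Solve call to its parent Lift call, whose parameters we denote by $q,a,\lambda,\gamma$. This parent has $O(\Lambda^2)$ children. Each has $|S|\le5q^2$, the same $\lambda$, and stepsize $\gamma/(64J)^2$. Since $q\le\sqrt\nu$ and $q^2\lambda=64^2/a$, the three charges are $O(\Lambda^6\nu^{1/k})$ times $\sqrt\nu\,q$, $1/a$ and $1/(a\gamma)$, respectively.

Combine this with (13), and note that $\Lambda_*=1$ when $n\ge\kappa$. Summing over all Local runs of the epoch,

$$\begin{aligned}
\mathbb E\sum1&=O\big(n+\Gamma\sqrt{\nu\kappa}\big),\\
\mathbb E\sum\lambda&=O\big((n/\kappa+\Gamma)/\mu\big),\\
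\mathbb E\sum\lambda/\gamma&=O\big((n/\kappa+\Gamma\Lambda_*^2)/(\mu\gamma_\tau)\big).
\end{aligned} \tag{14}$$

A run uses at most $6(1+\lambda/\gamma)$ samples. Because $\kappa\le1/(\mu\gamma_\tau)$, the third bound dominates the first. ∎

### C.2 Proof of Corollary 1

Unrolling Theorem 1 gives

$$\mathbb E[V_H]\le4^{-H}V_0+\frac\epsilon4\sum_{m\ge0}2^{-m}\le\epsilon .$$

Also $\sum_\tau1/\gamma_\tau\le4L_gH+344\sigma_*^2/(\mu\epsilon)$. For $k=\lceil2/\delta\rceil$ we have $\Gamma=O_\delta(\nu^\delta)$. Summing the costs of the epochs finishes the proof. ∎

### C.3 Proof of Corollary 2

Assumption 2 holds with $L_g=\ell$ and $\sigma_i\equiv0$. The convergence proof uses Local only through Lemma 2. We may therefore replace its inner iteration by any method that reduces the distance to the zero $u^\circ$ of

$$A(u)=u+\lambda f_i(u)-p$$

by a factor of $64$.

We use the fast extragradient method. By [25, Theorem 4.1], if $A$ is monotone and $L'$-Lipschitz with zero $u^\circ$, then $K$ iterations, each with two evaluations, give $\|A(u_K)\|\le2L'\|u_0-u^\circ\|/K$. Here $L'=1+\lambda L$, and strong monotonicity gives $\|u_K-u^\circ\|\le\|A(u_K)\|$. Hence $K=\lceil128(1+\lambda L)\rceil$ suffices.

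By the first two lines of (14) and $L\le\ell$, an epoch costs $O(n+\Gamma\sqrt{\nu\kappa}+\Gamma L/\mu)$ evaluations in expectation. Choose $k$ and $H$ as in Corollary 1. ∎

### C.4 Proof of Theorem 2

Notation in this subsection is local. The solution will be an all-ones matrix. A round reveals at most one new column, and revealing a row costs $\Omega(\kappa^2/T^2)$ evaluations.

Set

$$B^2=\kappa/312,\qquad m=65T,\qquad \alpha=6m/B,\qquad K=\lfloor B^2/\alpha^2\rfloor .$$

For small enough $c$, we have $B^2\ge\max\{n,36m\}$. Then $\alpha^2\le m$ and $K\ge B^4/(72m^2)$. After decreasing $c$ further, it suffices to treat runs with $N\le nK/130$ evaluations.

**The space.** Equip $\mathbb R^{n\times m}$ with the inner product $\frac1{nm}\sum_{i,r}X_{ir}X'_{ir}$. Let $x^*$ be the all-ones matrix. Let $\rho_i$ be $n$ times the indicator of row $i$, and let $\chi_r$ be $m$ times the indicator of column $r$. Then

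$$\|x^*\|^2=\langle\rho_i,x^*\rangle=\langle\chi_r,x^*\rangle=\langle\rho_i,\chi_r\rangle=1,\quad \|\rho_i\|^2=n,\quad \|\chi_r\|^2=m,\quad \frac1n\sum_i\rho_i=x^*.$$

Divide the clients into pairs. For each pair $p$, add new orthonormal directions $e_p$ and $\xi_{irt}$, where $i\in p$, $r\in[T]$ and $t\in[K]$. Put $\eta_i=e_p$ for one member of the pair and $\eta_i=-e_p$ for the other. Define

$$d_{irt}=\eta_i+\sqrt K\,\xi_{irt},\qquad v_{irt}=\chi_r+\alpha d_{irt}.$$

The vectors $\rho_i$, $\chi_r$ for $r\le T$, $e_p$ and $d_{irt}$ are linearly independent. For a point in their span, say that one of them *occurs* if its coefficient is nonzero.

Let $\mathcal L_{ir}$ be the span of all $\rho_j$, all $e_{p'}$, all $\chi_u$ and $d_{jut}$ with $u<r$, and $v_{ir1},\dots,v_{irK}$. Note that $\mathcal L_{jr}\subset\mathcal L_{i,r+1}$ for all $i,j$ and $r<T$.

**The operators.** Let $i\in p$. Call $x$ *masked for $i$* if all of the following hold:

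- $x\in\mathcal L_{ir}$ for some $r\le T$;
- neither $\rho_i$ nor $e_p$ occurs in $x$;
- at most $n/65$ of the $\rho_j$ occur;
- fewer than $K$ of the $d_{jut}$ with $j\in p$ occur.

If $x$ is not masked for $i$, set

$$f_i(x)=x-\rho_i-B\eta_i. \tag{15}$$

If $x$ is masked, take the least $r$ with $x\in\mathcal L_{ir}$, and the least $t$ such that $d_{irt}$ does not occur. Let $\pi$ be the orthogonal projection of $\eta_i$ onto the span of the occurring vectors $d_{jut'}$ with $j\in p$ and $u<r$. If there are $s<K$ such vectors, then $\pi$ is their sum, signed to align with $\eta_i$, divided by $K+s$. Hence

$$\omega:=\|\eta_i-\pi\|^2=\frac K{K+s}\in[\tfrac12,1].$$

Set

$$\beta=\frac{6m\omega}{m+\alpha^2\omega}\in[2,6],\qquad f_i(x)=x-B\pi-\beta(v_{irt}-\alpha\pi). \tag{16}$$

The point $x^*$ is not masked for any client. So (15) applies there, and $F(x^*)=0$.

**Verification of the assumptions.** At unmasked points, $f_i(x)-f_i(x^*)=x-x^*$. At a masked point, $f_i(x)-f_i(x^*)=x-x^*+\Phi$, where

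$$\Phi=\rho_i-\beta\chi_r+(B-\alpha\beta)(\eta_i-\pi)-\alpha\beta\sqrt K\,\xi_{irt}.$$

Write the matrix part of $x$ as $\sum_jb_j\rho_j+\sum_{u\le r}a_u\chi_u$. Since $x\in\mathcal L_{ir}$, the coefficients of the vectors $d_{irt'}$ sum to $\alpha a_r$. Therefore

$$\langle\rho_i,x\rangle=\sum_ua_u,\quad \langle\chi_r,x\rangle=ma_r+\sum_jb_j,\quad \langle\eta_i-\pi,x\rangle=\alpha\omega a_r,\quad \langle\xi_{irt},x\rangle=0 .$$

The definition of $\beta$ says that $(B-\alpha\beta)\alpha\omega=\beta m$. Also $\langle\Phi,x^*\rangle=1-\beta$. Hence

$$\langle\Phi,x-x^*\rangle=\beta-1+\sum_ua_u-\beta\sum_jb_j .$$

At least $64n/65$ rows have $b_j=0$. Restricting the norm to those rows gives

$$\|x\|^2\ge\frac{64m}{65}\sum_ua_u^2\ge64\Big(\sum_ua_u\Big)^2 .$$

Restricting it to the columns beyond $T$ similarly gives $\|x\|^2\ge64(\sum_jb_j)^2$. With $D=\|x-x^*\|$, it follows that

$$\langle f_i(x)-f_i(x^*),x-x^*\rangle\ge D^2+\beta-1-\frac{(1+\beta)(1+D)}8\ge\frac{1+D^2}2 .$$

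The last inequality is affine in $\beta$, and it holds for all $D$ at $\beta=2$ and at $\beta=6$.

Next, $0\le\alpha\beta\le B$, so

$$\|\Phi\|^2\le n+36m+B^2+36\alpha^2K\le39B^2 .$$

Thus $\|f_i(x)-f_i(x^*)\|^2\le78B^2(1+D^2)$. Every $f_i$ therefore satisfies both conditions with $\mu=1/2$ and $\ell=156B^2$, whose ratio is $\kappa$. With zero initialization,

$$V_0=1+\frac{n-1+B^2}{78B^2}\le2 .$$

**Progress of a linear-span method.** The operator $f_i$ maps each $\mathcal L_{ir}$ into itself. By induction, all queries and answers of client $i$ in round $r$ lie in $\mathcal L_{ir}$.

Beyond the vectors occurring in the query, an answer (16) can introduce only $\chi_r$ and one $d_{irt}$. An answer (15) can introduce only $\rho_i$ and $e_p$.

Say that a pair *opens* when one of its members first receives an answer (15). We claim that a pair opens only after making at least $K$ evaluations. Order all evaluations consistently with the run, and suppose the claim holds so far. Then at most $N/K$ pairs have opened, so at most $2N/K\le n/65$ of the $\rho_j$ have occurred.

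Consider an unopened pair $p$ that has made fewer than $K$ evaluations. Neither $e_p$ nor the rows of its members have occurred, and fewer than $K$ of its vectors $d_{jut}$ have occurred. Its next query is therefore masked, and it stays unopened. This proves the claim.

Consequently, the matrix part of the output is supported on the union of at most $n/65$ rows and $T=m/65$ columns. Hence

$$\|\hat x-x^*\|^2\ge(64/65)^2>1/2 .\qquad∎$$
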